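# Forecasting the accuracy of an ultra-high-dimensional naïve Bayes classifier from a pilot sample

Claude

*Autonomous unpublished manuscript*

A naïve Bayes model can be highly significant on a sample that is far too small to train a useful classifier. We ask whether such a sample reveals how accurate the classifier would become with more data. We consider two equally likely classes and $p$ binary predictors, with frequencies bounded away from 0 and 1 and a bounded sum of squared effects. The effects are otherwise arbitrary. For training sizes $p^{1/3}\le m=o(p)$, we find the asymptotically best accuracy attainable when the positions and signs of the weak effects are unknown, and show that chi-square screening attains it. From a pilot sample of size $n$, where $p^{1/2+\kappa}\le n\le m$ for a fixed $\kappa>0$, this accuracy can be estimated uniformly consistently if and only if $m=o(n\log p)$. If a fixed relative error in $m$ is tolerated, the exact range grows to $m=o\{n\log p\log(p/m)\}$. An explicit statistic attains both limits. For $p^{1/3}\le n\le p^{1/2-\kappa}$, no such forecast reaches beyond a constant multiple of $n$.

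AMS 2000 subject classifications: Primary 62H30; secondary 62C20.

Keywords and phrases: Learning Curve, Minimax Lower Bound, Naïve Bayes, Sample Size Planning, Variable Screening.

## 1. INTRODUCTION

Labeled observations are often the most expensive part of a classification study, whether they are documents or patients. It is therefore common to examine a pilot sample before collecting more. When the number $p$ of predictors is very large, the naïve Bayes (NB) classifier with marginal screening is a standard tool for this purpose.

An, Wang and Guo [2] proposed a global significance test for the NB model with binary predictors, and studied numerically how accuracy depends on the sample size and on the selected model. When the predictor frequencies are bounded away from 0 and 1, a fixed separation between the classes can be detected with order $\sqrt p$ observations [5]. Exploiting that separation may require order $p$ observations. In the wide range between these sizes, a test can be overwhelmingly significant while the fitted classifier does no better than a coin. The investigator then needs to know how many more observations are required. The test cannot say, because the answer depends on how the signal is divided among predictors that are individually invisible.

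Existing approaches fit a parametric learning curve [12] or assume a model for the effects [7]. The closest method is that of O'Connor [13], who estimates the distribution of genetic effect sizes by a Fourier technique and uses it to project future studies. Brennan, Vinayak and Jamieson [3] use pilot data to bound the number of large effects from below. Kong and Valiant [11] estimate the performance of the best linear predictor from a sublinear sample, which concerns the limit of unlimited training data. For the number of unseen species, the range of extrapolation from $n$ observations is known to be of order $n\log n$ [14]. We know of no corresponding limit for the learning curve of a high-dimensional classifier.

We determine this limit for the binary NB model, under a frequency condition of the kind used in [2] and a bound on the total effect. First, we derive the optimal learning curve for an arbitrary configuration of effects, at training sizes $p^{1/3}\le m=o(p)$. Second, for pilot sizes $n\ge p^{1/2+\kappa}$, we give a necessary and sufficient condition for forecasting this curve. There turn out to be two horizons. If $n=p^\gamma$ with $1/2<\gamma<1$, the accuracy at a prescribed training size can be forecast exactly when $m=o(n\log n)$. If the training size matters only up to a fixed relative error, the range is $m=o(n\log^2 n)$. Third, we show that the detection threshold $\sqrt p$ is also, up to factors $p^{o(1)}$, the pilot size at which extrapolation by an unbounded factor becomes possible.

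Section 2 gives the model, the forecasting statistic and the theorems. Section 3 works through two examples, and Section 4 discusses the scope of the results. The proofs occupy Appendices A–D.

## 2. METHODOLOGY

### 2.1 Model and notation

Let $Y\in\{0,1\}$ with $P(Y=1)=1/2$. Given $Y=k$, the predictors $X_1,\dots,X_p$ are independent Bernoulli variables with means $\alpha_{kj}$. A sample of even size $m$ contains $m/2$ independent observations from each class. Define
$$\alpha_j=\frac{\alpha_{0j}+\alpha_{1j}}2,\qquad \sigma_j^2=\alpha_j(1-\alpha_j),\qquad \theta_j=\frac{\alpha_{1j}-\alpha_{0j}}{2\sigma_j}.$$
We call $\theta_j$ the effect of predictor $j$. For fixed $a\in(0,1/2)$ and $R>0$, the parameter space $\Theta$ is given by
$$a\le\alpha_{kj}\le1-a\ \text{ for all }k,j,\qquad \sum_{j=1}^p\theta_j^2\le R.\tag{1}$$
The first requirement corresponds to condition (6) of [2]. The second keeps the Bayes error away from zero. All limits are taken as $p\to\infty$, and $\Phi$ is the standard normal distribution function.

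Put $\tau=p^{-1/8}$ and $H=\{j:|\theta_j|>\tau\}$. The effects in $H$ are called strong, and the others weak. Strong effects are easy to find at the sample sizes considered here. A *rearrangement* of the model keeps all $\alpha_j$ and all strong effects, permutes the weak effects among their positions, and changes their signs arbitrarily. The optimal learning curve is
$$A(m)=\sup_{\text{learning rules}}\ \min_{\text{rearrangements}}\ P(\widehat Y=Y),$$
where $\widehat Y$ is the prediction for a new observation after training on a sample of size $m$. The supremum covers all rules, including nonlinear rules and rules tailored to the true list of effect sizes. Clearly $A(m)$ is nondecreasing.

For a set $S$ of predictors and $q\ge0$, let $\Psi(S,q)$ be the accuracy of the Bayes rule that observes $(X_j)_{j\in S}$ and one further, conditionally independent predictor with law $N((2Y-1)\sqrt q,1)$. Thus $\Psi(S,0)$ is the Bayes accuracy of the submodel $S$, and $\Psi(\emptyset,q)=\Phi(\sqrt q)$.

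### 2.2 The learning curve

Write
$$t_m=\sqrt{2\log(p/m)},\qquad Q_m(S)=\sum_{j\notin S}\theta_j^2\,\Phi\big(\sqrt m|\theta_j|-t_m\big).$$
Let $\chi_j^2$ be Pearson's statistic for predictor $j$ in the training sample, set to zero if that predictor is constant. The *screened classifier* is the NB classifier fitted with sample frequencies on
$$\widehat S=\{j:\chi_j^2>(t_m+t_m^{-1/2})^2\}.$$

**Theorem 2.1.** *Assume $p^{1/3}\le m=o(p)$. Uniformly over $\Theta$,*
$$A(m)=\Psi\{H,Q_m(H)\}+o(1),\tag{2}$$
*and the screened classifier has accuracy $A(m)+o(1)$.*

See Appendix A for the proof. Without strong effects, (2) reads
$$A(m)=\Phi\Big[\Big\{\sum_j\theta_j^2\,\Phi(\sqrt m|\theta_j|-t_m)\Big\}^{1/2}\Big]+o(1).$$
Boundaries between successful and impossible classification with rare and weak features were studied in [8, 9]. Weights of the form $\Phi(\text{signal}-\text{threshold})$ occur in the sharp multiple testing risk of Abraham, Castillo and Roquain [1], where a prior with one signal per block is also used.

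**Remark 1.** Theorem 2.1 tells us where to stop along the screening path of [2] when the goal is prediction. One marginal significance level, slightly below $m/p$, is asymptotically optimal throughout $\Theta$. The theorem also shows that the results below on $A(m)$ apply equally to the actual accuracy of the screened classifier.

### 2.3 Forecasting statistic

Now suppose that only a pilot sample of size $n$ is available. Pair each observation $X_i^{(1)}$ from class 1 with an observation $X_i^{(0)}$ from class 0. Form four disjoint folds, numbered 0 to 3, each with $r=\lfloor n/8\rfloor$ pairs.

From fold 0 compute the sample versions $\tilde\alpha_{kj},\tilde\sigma_j,\tilde\theta_j$, and set $\widetilde H=\{j:|\tilde\theta_j|>\tau/2\}$. If some $\tilde\sigma_j$ is zero, the output may be chosen arbitrarily. Let $\widetilde\Psi$ be $\Psi$ evaluated at the frequencies $\tilde\alpha_{kj}$.

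In the remaining folds put $D_{ij}=(X_{ij}^{(1)}-X_{ij}^{(0)})/(2\tilde\sigma_j)$, and let $\bar D_{1j}$ and $\bar D_{2j}$ be its averages over folds 1 and 2. With $\mathrm i=\sqrt{-1}$, define
$$T(\omega)=\sum_{j\notin\widetilde H}\bar D_{1j}\bar D_{2j}\ \mathrm{Re}\prod_{i\in\text{fold }3}\Big(1+\frac{\mathrm i\omega D_{ij}}r\Big).\tag{3}$$
At $\omega=0$, this is a standardized, split-sample counterpart of the bias-corrected statistic in [2]. In general it estimates $\sum_{j\notin\widetilde H}\theta_j^2\cos(\omega\theta_j)$. Fourier estimation of effect sizes is due to earlier work such as [10], and weighting by squared effects appears in [13]. The product in (3) has an explicit expectation for binary data, so no normal approximation errors accumulate over the $p$ predictors.

For a cutoff $\Omega$ and $0\le x\le1$, let
$$\widehat F(x)=T(0)-\frac2\pi\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\frac{\sin\omega x}{\omega}\,T(\omega)\,d\omega .$$
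This estimates a smoothed version of $\sum_{j\notin\widetilde H}\theta_j^2I(|\theta_j|>x)$. Our forecast for training size $m$ is
$$\widehat A=\widetilde\Psi\{\widetilde H,\max(\widehat Q,0)\},\qquad \widehat Q=\int_0^1\widehat F(x)\,d\Phi(\sqrt m\,x-t_m).\tag{4}$$

### 2.4 The forecast horizon

Let $m_1\le m_2$ be training sizes depending on $p$. We call $(m_1,m_2)$ *predictable* if some function $\widehat A$ of the pilot sample satisfies, for every $\epsilon>0$,
$$\inf_\Theta P\{A(m_1)-\epsilon\le\widehat A\le A(m_2)+\epsilon\}\to1 .\tag{5}$$
When $m_1=m_2$, this is uniformly consistent estimation of $A(m_1)$. Taking $m_2>m_1$ allows an error in the training size as well.

**Theorem 2.2.** *Fix $\kappa>0$, and assume (1) and $p^{1/2+\kappa}\le n\le m_1\le m_2=o(p)$. Put $\eta=\min(1,m_2/m_1-1)$. Then $(m_1,m_2)$ is predictable if and only if*
$$\rho:=\frac{m_1}{n\log p\,\{1+\eta^2\log(p/m_1)\}}\to0.\tag{6}$$
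*Under (6), the forecast (4) with $m=(1+\eta/2)m_1$ and $\Omega^2=\sqrt\rho\,n\log p$ satisfies (5).*

Appendix B contains the proof. The forecast requires no knowledge of $a$, $R$ or $\kappa$. The two horizons correspond to $\eta=0$ and to fixed $\eta>0$, and (6) describes the whole transition between them.

**Remark 2.** The following picture explains why there are two horizons. The pilot resolves the distribution of effect sizes on the scale $(n\log p)^{-1/2}$. By (2), the accuracy at size $m$ depends on that distribution on the scale $m^{-1/2}$, near the point $t_m/\sqrt m$. A fixed relative change in $m$ moves this point by order $t_m/\sqrt m$, so a coarser resolution suffices.

Failure beyond the second horizon is severe. Since $\eta$ is capped at 1, no choice of $m_2=o(p)$ restores predictability, however much larger than $m_1$ it is. The next result shows that the exponent $1/2$ in the pilot size cannot be lowered.

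**Theorem 2.3.** *Fix $\kappa>0$, and assume (1) and $p^{1/3}\le n\le p^{1/2-\kappa}$. If $2n/\kappa\le m_1\le m_2=o(p)$, then $(m_1,m_2)$ is not predictable.*

This is proved in Appendix C.

### 2.5 The number of predictors needed

The selection procedure of [2] asks whether a given number of predictors is sufficient. The same statistic answers this question without identifying the predictors. Let $B(s)=\max_{|S|\le s}\Psi(S,0)$.

**Theorem 2.4.** *Fix $\kappa>0$, and assume (1) and $p^{1/2+\kappa}\le n\le s=o(p)$. Then $B(s)$ has a uniformly consistent estimator if and only if $s=o(n\log p)$.*

The argument is in Appendix D. Carpentier and Verzelen [6] found the same scale for testing exact sparsity of a Gaussian mean vector. Here the value of the best submodel is estimated, and no sparsity is assumed.

## 3. EXAMPLES

**Example 1.** Let $s_0=\lfloor p^\gamma\rfloor$ with $1/2<\gamma<1$. Suppose that $s_0$ predictors have $\theta_j^2=R/s_0$ and the rest have no effect. Put $m^*=2s_0\log(p/s_0)/R$. By Theorem 2.1, if $m/m^*\to c\in(0,\infty)$, then $A(m)$ tends to $1/2$ for $c<1$ and to $\Phi(\sqrt R)$ for $c>1$. The total effect is the same for every $\gamma$, so it says nothing about the location of this jump.

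Take a pilot of size $n\sim s_0/\sqrt{\log p}$. Every individual noncentrality $n\theta_j^2$ tends to zero, and $A(n)\to1/2$. Nevertheless, (6) holds for $m_1\sim c_1m^*$ and $m_2\sim c_2m^*$ with fixed $0<c_1<c_2$. The forecast tends to $1/2$ if $c_2<1$, and to $\Phi(\sqrt R)$ if $c_1>1$. It thus locates the jump within any fixed relative error, although $m^*/n$ has order $(\log p)^{3/2}$.

**Example 2.** In the same model, $B(s_0)\to\Phi(\sqrt R)$ and $B(\lfloor s_0/2\rfloor)\to\Phi(\sqrt{R/2})$. By Theorem 2.4, the same pilot estimates both values consistently. The cost of halving the model can therefore be measured before any useful classifier can be trained.

## 4. DISCUSSION

We have found how far the learning curve of a binary NB model can be extrapolated under (1), for the ranges of $n$ and $m$ stated above. The lower bounds apply to every forecasting method, including those that fit a curve to cross-validated errors. A method that succeeds beyond these horizons must rely on further assumptions about the effects.

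The results are asymptotic, and some remainder terms decrease only logarithmically. We make no claim about finite sample performance. Very rare predictors, dependent predictors and training sizes of order $p$ are not covered. The best constant in Theorem 2.3 also remains open.

## APPENDIX A. PROOF OF THEOREM 2.1.

In all appendices, constants $C$ depend at most on $a,R,\kappa$, and remainder terms are uniform in the parameter. For large $p$, rearranged models have frequencies in $[a/2,1-a/2]$, and the estimates in this appendix cover them too.

Let $P_u,P_{u'}$ be product Bernoulli laws, with all $u'_j\in[a/2,1-a/2]$. Bounding each Kullback–Leibler divergence by the chi-square divergence and using Pinsker's inequality gives
$$\mathrm{TV}(P_u,P_{u'})\le C\|u-u'\|_2.\tag{7}$$
Changing both class distributions by at most $\epsilon$ in total variation changes the accuracy of any classifier by at most $\epsilon$. In particular, $|\Psi(S,q)-\Psi(S,q')|\le|\sqrt q-\sqrt{q'}|$. Also, $\Psi$ is nondecreasing in both arguments.

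**Lemma A.1.** *If $G\cap S=\emptyset$ and $\max_{j\in G}|\theta_j|\le\tau$, then uniformly in $S,G,q$,*
$$\Psi(S\cup G,q)=\Psi\Big(S,q+\sum_{j\in G}\theta_j^2\Big)+o(1).$$

*Proof.* The Bayes accuracy is $1-\frac12E\{\min(1,e^\Lambda)\mid Y=0\}$, where the log likelihood ratio $\Lambda$ is a sum of independent contributions. The Gaussian predictor contributes $N(-2q,4q)$. Predictor $j\in G$ contributes a term bounded by $C|\theta_j|$, with mean $-2\theta_j^2+O(|\theta_j|^3)$ and variance $4\theta_j^2+O(|\theta_j|^3)$. Put $q_G=\sum_G\theta_j^2\le R$. By Lindeberg's theorem along subsequences on which $q_G$ converges, the sum over $G$ is within $o(1)$ of $N(-2q_G,4q_G)$ in bounded Lipschitz distance. The function $\min(1,e^x)$ is bounded and Lipschitz, which gives the claim. ∎

Write $t=t_m$ and $\mu_j=\sqrt m|\theta_j|$. Note that $t\to\infty$ and $t^2\le2\log p$.

**First step: the screened classifier.** Let $\lambda=t+t^{-1/2}$ and $V_j=\sqrt m(\hat\alpha_{1j}-\hat\alpha_{0j})/(2\sigma_j)$. Then $\chi_j^2=V_j^2\sigma_j^2/\hat\sigma_j^2$. The variable $V_j$ is a sum of $m$ independent terms bounded by $C/\sqrt m$, and it has mean $\sqrt m\theta_j$ and variance $1-\theta_j^2$. By Hoeffding's inequality, $|\hat\sigma_j/\sigma_j-1|\le C\sqrt{\log p/m}$ except with probability $p^{-2}$. Since $m\ge p^{1/3}$, Bernstein's inequality yields
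$$P(j\in\widehat S)\le C\exp\{-(\lambda-\mu_j)^2/2\}\qquad\text{if }\mu_j\le t/2.\tag{8}$$
The Berry–Esseen theorem for $\mu_j\le2t$, and Chebyshev's inequality for $\mu_j>2t$, give
$$\max_j|P(j\in\widehat S)-\Phi(\mu_j-t)|\to0.\tag{9}$$

Set $W_j=m\sum_k(\hat\alpha_{kj}-\alpha_{kj})^2$. These variables have uniformly exponential tails, so $E(W_jI_E)\le Cu\log(e/u)$ whenever $P(E)\le u\le1$. We split $m^{-1}\sum_jE\{W_jI(j\in\widehat S)\}$ into three parts.

* At most $4Rm/t^2$ indices have $\mu_j>t/2$. They contribute $O(t^{-2})$.
* At most $Rmt^2$ indices have $1/t<\mu_j\le t/2$. By (8), they contribute $O(t^4e^{-t^2/8})$.
* If $\mu_j\le1/t$, then (8) is at most $C(m/p)e^{-\sqrt t}$. These indices contribute $O(t^2e^{-\sqrt t})$.

All three parts tend to zero. By (7), the fitted and true class distributions on $\widehat S$ differ by $o_p(1)$ in total variation. The conditional accuracy of the fitted classifier is therefore $\Psi(\widehat S,0)+o_p(1)$.

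Strong effects have $\mu_j\ge p^{1/24}$, so $P(H\subset\widehat S)\to1$ by Hoeffding's inequality. The sum $\sum_{j\in\widehat S\setminus H}\theta_j^2$ has variance at most $R\tau^2$, and its mean is $Q_m(H)+o(1)$ by (9). Lemma A.1 now shows that the accuracy is $\Psi\{H,Q_m(H)\}+o(1)$. This expression is the same for all rearrangements, which proves the lower bound on $A(m)$ in (2).

**Second step: a prior on rearrangements.** Call a weak effect *small* if $\mu_j\le1/t$, and *moderate* otherwise. There are at most $Rmt^2=o(p)$ moderate effects and $Rp^{1/4}$ strong ones. We can therefore assign to each moderate effect $\theta_i$ its own block of
$$N=\lfloor p/(2Rmt^2)\rfloor$$
positions occupied by small effects, with the blocks disjoint. Independently for each $i$, choose $J_i$ uniformly in its block and exchange the effects at $i$ and $J_i$. Give all small effects independent fair signs. It suffices to bound the average accuracy of an arbitrary rule under this prior.

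Given the training data and all $J_i$, the signs remain independent. Given also its class, the new observation thus has a product law, in which each small effect $\pm\theta_j$ is replaced by its posterior mean $\bar\theta_j$. The expected absolute posterior mean of a fair sign equals the total variation distance between the two corresponding data laws. By (7), this distance is at most $C\mu_j\le C/t$. Hence $E\sum\bar\theta_j^2\le C/t$.

By (7) again, we may set all small effects to zero *in the new observation*, at a cost $o(1)$ in accuracy. The law of the training sample is left unchanged. Having done so, we reveal the signs to the learning rule.

**Third step: hidden effects.** Fix a moderate effect $\theta_i$, and consider the training data in its block and in column $i$, given the signs. Let $P_j$ be their law when $J_i=j$. Let $P_*$ be their law when the small effects stay in place and column $i$ has no effect. Call $i$ *hidden* if
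$$\Lambda_i:=\log(dP_{J_i}/dP_*)\le\log(N/t).$$
Reveal which indices are hidden, and reveal $J_i$ for all others.

Let $\pi_{ij}$ be the posterior probability of $J_i=j$, given these data and the event that $i$ is hidden. It is a function of the data, taken to be zero where undefined. A change of measure gives
$$E\Big\{I(i\text{ hidden})\sum_j\pi_{ij}^2\Big\}=E\{I(i\text{ hidden})\,\pi_{iJ_i}\}\le\frac1N\sum_j\frac Nt\,E_*\pi_{ij}\le\frac1t.\tag{10}$$

Given the training data, everything revealed, and its class $Y$, the blocks of the new observation are independent. Relative to the law with no effects, a hidden block has density
$$1+(2Y-1)\,\theta_i\sum_j\pi_{ij}(x_j-\alpha_j)/\sigma_j .$$
Its chi-square divergence from that law is $\theta_i^2\sum_j\pi_{ij}^2$. By (10), the expected sum of these divergences is at most $R/t$. Pinsker's inequality allows us to remove the hidden effects from the new observation at a further cost $o(1)$. By Lemma A.1, the accuracy of the rule is consequently at most
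$$E\,\Psi\Big(H,\sum_{i\text{ moderate, not hidden}}\theta_i^2\Big)+o(1).\tag{11}$$

We claim that, uniformly in $i$,
$$P(i\text{ is not hidden})\le\Phi(\mu_i-t)+o(1).\tag{12}$$
This is immediate if $\mu_i>2t$. Otherwise, condition on $J_i$ and on the signed small effect $\vartheta$ that is exchanged with $\theta_i$. Put $v^2=m\{(\theta_i-\vartheta)^2+\vartheta^2\}$, so that $v>0$ and $v=\mu_i+O(1/t)$.

The variable $\Lambda_i$ is a sum of $2m$ independent terms bounded by $Cv/\sqrt m$. By Taylor expansion, its mean and variance are $v^2/2$ and $v^2$, each up to a factor $1+O(t/\sqrt m)$. Moreover, $\log(N/t)=t_*^2/2$ with $t_*=t+o(1)$. The Berry–Esseen theorem gives
$$P(\Lambda_i>t_*^2/2)=\Phi\Big(\frac{v^2-t_*^2}{2v}\Big)+o(1)\le\Phi(v-t_*)+o(1),$$
because $(v^2-t_*^2)/(2v)=v-t_*-(v-t_*)^2/(2v)$. This proves (12).

The sum in (11) has independent terms, variance at most $R\tau^2$, and mean at most $Q_m(H)+o(1)$. Monotonicity and continuity of $\Psi$ give the upper bound in (2). ∎

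## APPENDIX B. PROOF OF THEOREM 2.2.

**First step: the estimator $\widehat F$.** In this step assume only that $p^{1/2+\kappa}\le n\le p$ and $1\le\Omega^2=o(n\log p)$. With probability tending to one, fold 0 satisfies
$$\max_{k,j}|\tilde\alpha_{kj}-\alpha_{kj}|\le C\sqrt{\log p/n}=o(\tau).$$
Condition on such a fold. Then $H\subset\widetilde H\subset\{j:|\theta_j|>\tau/4\}$ and $|\widetilde H|\le Cp^{1/4}$. By (7),
$$\sup_q|\widetilde\Psi(\widetilde H,q)-\Psi(\widetilde H,q)|\to0.\tag{13}$$
If $n\le m'=o(p)$, then $\Phi(\sqrt{m'}|\theta_j|-t_{m'})\to1$ uniformly on $\widetilde H$. Theorem 2.1 and Lemma A.1 therefore give
$$A(m')=\Psi\{\widetilde H,Q_{m'}(\widetilde H)\}+o(1).\tag{14}$$

Sums over $j$ in this step and the next exclude $\widetilde H$. We have $|D_{ij}|\le C$ and $ED_{ij}=\vartheta_j$, where $\vartheta_j=\theta_j\{1+O(\sqrt{\log p/n})\}$. Independence of the folds gives
$$ET(\omega)=\sum_j\vartheta_j^2\,\mathrm{Re}(1+\mathrm i\omega\vartheta_j/r)^r .$$
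For $0\le\omega\le\Omega$,
$$|(1+\mathrm i\omega\vartheta_j/r)^r-e^{\mathrm i\omega\theta_j}|\le C\omega^2\vartheta_j^2/r+\omega|\vartheta_j-\theta_j|\le C\tau\log p.$$
The product in (3) has squared modulus at most $\exp(C\Omega^2/r)=p^{o(1)}$. Since the columns are independent,
$$\mathrm{var}\,T(\omega)\le p^{o(1)}\sum_j(\vartheta_j^2+C/r)^2\le p^{o(1)}(\tau^2+p/n^2).$$
Consequently, for some $c>0$ depending on $\kappa$ and all large $p$,
$$\sup_{0\le\omega\le\Omega}E\Big|T(\omega)-\sum_j\theta_j^2\cos(\omega\theta_j)\Big|\le p^{-c}.$$

Let $\zeta$ have the Fejér distribution, whose characteristic function is $(1-|\omega|)_+$. Fourier inversion gives
$$P(|\theta+\zeta/\Omega|\le x)=\frac2\pi\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\frac{\sin\omega x}\omega\cos(\omega\theta)\,d\omega .$$
As $|\sin(\omega x)/\omega|\le\min(1,1/\omega)$ for $0\le x\le1$, it follows that
$$E\sup_{0\le x\le1}\Big|\widehat F(x)-\sum_j\theta_j^2P(|\theta_j+\zeta/\Omega|>x)\Big|\le Cp^{-c}\log p.$$
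Let $g:[0,1]\to[0,1]$ be continuous and nondecreasing, extended by $g(x)=g(1)$ for $x>1$. Uniformly over such $g$,
$$\int_0^1\widehat F\,dg=\sum_j\theta_j^2\,E\{g(|\theta_j+\zeta/\Omega|)-g(0)\}+o_p(1).\tag{15}$$

**Second step: sufficiency.** Take $m$ and $\Omega$ as in the theorem. Write $t=t_m$, $\mu_j=\sqrt m|\theta_j|$ and $h=\rho^{1/8}(1+\eta t)$. Since $\sqrt m/\Omega\le C\rho^{1/4}(1+\eta t)$, we have $P(\sqrt m|\zeta|/\Omega>h)\to0$. Apply (15) to $g(x)=\Phi(\sqrt m\,x-t)$, for which $g(0)\to0$ and $g(1)\to1$. This gives
$$\sum_j\theta_j^2\Phi(\mu_j-t-h)-o_p(1)\le\widehat Q\le\sum_j\theta_j^2\Phi(\mu_j-t+h)+o_p(1).$$
The choice of $m$ and the bound $\eta\le1$ imply
$$\sqrt{m_1}|\theta_j|-t_{m_1}\le\mu_j-t-\eta\mu_j/7,\qquad \sqrt{m_2}|\theta_j|-t_{m_2}\ge\mu_j-t+\eta\mu_j/7 .$$
If $\mu_j\ge t/2$, then $\eta\mu_j/7\ge h-o(1)$. If $\mu_j<t/2$, then both $\Phi(\mu_j-t+h)$ and $\Phi(\sqrt{m_1}|\theta_j|-t_{m_1})$ tend to zero uniformly. Therefore
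$$Q_{m_1}(\widetilde H)-o_p(1)\le\widehat Q\le Q_{m_2}(\widetilde H)+o_p(1).$$
Together with (13) and (14), this proves (5).

**Third step: two indistinguishable priors.** We use the method of two priors, as in [4], with vanishing Fourier transforms in place of matched moments. Call a real sequence $(d_\ell)_{\ell\in\mathbb Z}$ *admissible* if it decreases faster than every power of $|\ell|$ and
$$\sum_\ell d_\ell e^{\mathrm i\ell x}=0\qquad\text{for }|x|\le1.$$
Shifts and linear combinations preserve admissibility.

**Lemma B.1.** *For every integer $L\ge2$ there is an admissible sequence $(f_\ell)$ with $f_0=1$, $f_\ell=0$ for $0<|\ell|\le2L$, and $\sum_\ell|f_\ell|\le\exp(CL\log L)$.*

*Proof.* Let $U=\sum_{i\ge1}U_i/i^2$, with $U_i$ independent and uniform on $[-1,1]$. Put
$$w_\ell=Ee^{-\mathrm i\ell(\pi+U)}=(-1)^\ell\prod_{i\ge1}\frac{\sin(\ell/i^2)}{\ell/i^2},\qquad w_0=1.$$
Each factor with $i^2\le|\ell|/2$ has modulus at most $1/2$, so $|w_\ell|\le2^{1-\sqrt{|\ell|/2}}$. The series $\sum w_\ell e^{\mathrm i\ell x}$ is $2\pi$ times the periodized density of $\pi+U$. Since $|U|\le\pi^2/6<\pi-1$, this function and all its derivatives vanish on $[-1,1]$. Hence
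$$f_\ell=w_\ell\prod_{i=1}^{2L}(1-\ell^2/i^2)$$
is admissible and has the required values. Summing $|f_\ell|\le|\ell|^{4L}|w_\ell|$ over $\ell\ne0$ gives the last assertion. ∎

Fix an admissible sequence with $\sum|d_\ell|=R$. Its positive and negative parts $d_\ell^+$ and $d_\ell^-$ each sum to $R/2$. Let
$$\Delta=(8n\log p)^{-1/2},\qquad u_\ell=u_0+\ell\Delta,\qquad K=p^{1/16},$$
and suppose that the offset $u_0$ satisfies
$$|u_0|\le\tau/2,\qquad p\min_\ell u_\ell^2\to\infty.\tag{16}$$
For large $p$ we then have $|u_\ell|\le\tau$ whenever $|\ell|\le K$.

Define priors $\Pi_+$ and $\Pi_-$ as follows. All $\alpha_j$ equal $1/2$, and the effects are independent. Each effect selects an index $|\ell|\le K$ with probability $d_\ell^\pm/(p\sin^2u_\ell)$, and then equals $\sin u_\ell$ times a fair sign. With the remaining probability it is zero. By (16), these probabilities are valid for large $p$.

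There are no strong effects under either prior. For any deterministic functions $g=g_p$ with values in $[0,1]$,
$$\sum_j\theta_j^2g(|\theta_j|)=\sum_{|\ell|\le K}d_\ell^\pm\,g(|\sin u_\ell|)+o_p(1)\quad\text{under }\Pi_\pm,\tag{17}$$
because the variance of the left side is at most $R\tau^2$. Taking $g=1$ shows that $\Pi_\pm(\Theta)\to1$.

**Lemma B.2.** *The total variation distance between the laws of the pilot sample under $\Pi_+$ and $\Pi_-$ tends to zero.*

*Proof.* After complementing its class 0 entries, a column with effect $\theta$ has law $P_\theta=\mathrm{Bernoulli}\{(1+\theta)/2\}^{\otimes n}$. Regard $P_\theta$ as a vector of polynomials in $\theta$. Then
$$G(z)=\frac{P_{\sin z}+P_{-\sin z}-2P_0}{2\sin^2z}=\sum_{|\nu|\le n}G_\nu e^{\mathrm i\nu z}$$
is a vector of trigonometric polynomials. The two column laws differ by $p^{-1}\sum_{|\ell|\le K}d_\ell G(u_\ell)$. Since there are $p$ independent columns, it suffices to prove
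$$\Big\|\sum_{|\ell|\le K}d_\ell G(u_\ell)\Big\|_1\to0.$$

For $z=x+\mathrm iy$, we have $|1\pm\sin z|=\cosh y\pm\sin x$ and $|\sin z|\ge|y|$. Thus $\|P_{\pm\sin z}\|_1=\cosh^ny$ and $\|G(z)\|_1\le2y^{-2}e^{ny^2/2}$. Shifting the contour in the integral for a Fourier coefficient gives
$$\|G_\nu\|_1\le2y^{-2}\exp(ny^2/2-|\nu|y)\qquad\text{for every }y>0.$$
The choice $y=n^{-1/2}$ shows that $\|G(x)\|_1\le Cn^2$ for real $x$. For $|\nu|>1/\Delta$, the choice $y=|\nu|/n$ shows that $\|G_\nu\|_1\le2np^{-4}$. Admissibility removes all terms with $|\nu|\le1/\Delta$ from
$$\sum_{\ell\in\mathbb Z}d_\ell G(u_\ell)=\sum_\nu G_\nu e^{\mathrm i\nu u_0}\sum_{\ell\in\mathbb Z} d_\ell e^{\mathrm i\ell\nu\Delta}.$$
The norm of this sum is therefore $O(n^2p^{-4})$. The terms with $|\ell|>K$ contribute at most $Cn^2\sum_{|\ell|>K}|d_\ell|=o(1)$, by rapid decrease. ∎

**Fourth step: necessity.** Suppose that (6) fails, and write $t=t_{m_1}$ and $b=\sqrt{m_1}\Delta$. Along a subsequence, for some $c>0$,
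$$b\ge c(1+\eta t).\tag{18}$$
In particular, $p\Delta^2\ge c^2p/m_1\to\infty$.

Abbreviate $Q_m(\emptyset)$ to $Q_m$. It suffices to find constants $q_1>q_2$ such that $Q_{m_1}\ge q_1-o_p(1)$ under one prior and $Q_{m_2}\le q_2+o_p(1)$ under the other. Indeed, (5) and Theorem 2.1 would then force $\widehat A\ge\Phi(\sqrt{q_1})-o_p(1)$ under the first prior and $\widehat A\le\Phi(\sqrt{q_2})+o_p(1)$ under the second. This would contradict Lemma B.2. After passing to a further subsequence, one of two cases holds.

*Case 1: $t/b$ is bounded.* Choose an integer $L\ge\max(2,\sup t/b)$. Let $d$ be the positive multiple of $f$ with $\sum|d_\ell|=R$, and take $u_0=(m_2p)^{-1/4}$. Then $pu_0^2\to\infty$, $\sqrt{m_2}\,u_0\to0$ and $u_0=o(\Delta)$, so (16) holds.

If $0<|\ell|\le K$ and $d_\ell\ne0$, then $|\sin u_\ell|\ge2L\Delta\ge2t/\sqrt{m_1}$ for large $p$. Since $d_0^-=0$, (17) gives $Q_{m_1}=R/2+o_p(1)$ under $\Pi_-$. Under $\Pi_+$, the index $\ell=0$ has weight $\Phi(\sqrt{m_2}\sin u_0-t_{m_2})\to0$. Hence $Q_{m_2}\le R/2-d_0+o_p(1)$, where $d_0>0$ is fixed.

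*Case 2: $t/b\to\infty$.* By (18), $\eta\to0$. Thus eventually $m_2=(1+\eta)m_1$, and $t_{m_2}=t+o(1)$. By Lemma B.1 and the Gaussian tail bound, we can fix an integer $L\ge3+1/c$ so large that
$$\delta\sum_\ell|f_\ell|\le1/4,\qquad\text{where }\delta=\Phi(-cL/2).$$
Let $d_\ell=c_0(f_{\ell-L}-f_{\ell+L})$, with $c_0>0$ chosen so that $\sum|d_\ell|=R$. Then
$$d_\ell=0\ \text{ for }|\ell|<L,\qquad \sum_{\ell\ge L}d_\ell=c_0,\qquad \delta\sum_\ell|d_\ell|\le c_0/2.$$
Choose $u_0\in(\mathbb Z+1/2)\Delta$ within $\Delta$ of $t/\sqrt{m_1}$. This offset satisfies (16).

For each fixed $\ell$ we have $u_\ell\sim t/\sqrt{m_1}$ and $\sqrt{m_2}\,|u_\ell-\sin u_\ell|\to0$. Using (18), we obtain for large $p$
$$\sqrt{m_1}|\sin u_\ell|-t_{m_1}\ge(L-1)b-o(1)\ge cL/2\qquad(\ell\ge L),$$
$$\sqrt{m_2}|\sin u_\ell|-t_{m_2}\le-(L-1)b+\eta t/2+o(1)\le-cL/2\qquad(\ell\le-L).$$
By (17) and summability of $d$, it follows that $Q_{m_1}\ge q_1-o_p(1)$ under $\Pi_+$ and $Q_{m_2}\le q_2+o_p(1)$ under $\Pi_-$, where
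$$q_1=(1-\delta)\sum_{\ell\ge L}d_\ell^+,\qquad q_2=\sum_{\ell\ge L}d_\ell^-+\delta\sum_{\ell\le-L}d_\ell^- .$$
Finally, $q_1-q_2\ge c_0-\delta\sum|d_\ell|\ge c_0/2>0$. ∎

## APPENDIX C. PROOF OF THEOREM 2.3.

Take all $\alpha_j=1/2$. If all effects are zero, then $A(m_2)=1/2$. For comparison, let the effects be independent, each equal to $x=\sqrt{\kappa\log p/n}$ with probability $\epsilon_p=R/(2px^2)$ and to zero otherwise. For large $p$ we have $x\le\tau$, and $\sum\theta_j^2=R/2+o_p(1)$. Also,
$$\sqrt{m_1}\,x-t_{m_1}\ge\sqrt{2\log p}-\sqrt{(4/3)\log p}\to\infty .$$
Theorem 2.1 gives $A(m_1)=\Phi(\sqrt{R/2})+o_p(1)$ under this prior.

The chi-square divergence of one pilot column from its law with no effect is $\epsilon_p^2\{(1+x^2)^n-1\}\le\epsilon_p^2p^\kappa$. For the whole pilot sample, the divergence is therefore at most
$$\exp(\epsilon_p^2p^{1+\kappa})-1\le\exp(Cn^2p^{\kappa-1})-1\to0.$$
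The two pilot laws are asymptotically indistinguishable, so no statistic can satisfy (5). ∎

## APPENDIX D. PROOF OF THEOREM 2.4.

Let $M_s(S)$ be the sum of the $s$ largest $\theta_j^2$ outside $S$. If $H\subset S$ and $|S|=o(s)$, then
$$B(s)=\Psi\{S,M_s(S)\}+o(1).\tag{19}$$
For the upper bound, add $S$ to any submodel of size at most $s$ and apply Lemma A.1. For the lower bound, use $S$ together with the $s-|S|$ largest remaining effects. Their squared sum is at least $(1-|S|/s)M_s(S)$.

**Sufficiency.** Suppose that $s=o(n\log p)$. With $g_x(u)=(1-x^2/u^2)_+$ and $g_x(0)=0$, we have
$$M_s(\widetilde H)=\inf_{0<x\le1}\Big\{sx^2+\sum_{j\notin\widetilde H}\theta_j^2g_x(|\theta_j|)\Big\}.$$
Choose $\Omega=(sn\log p)^{1/4}$ and $x_*=(s\Omega^2)^{-1/4}$. Then $\Omega^2=o(n\log p)$, $sx_*^2\to0$ and $\Omega x_*\to\infty$.

Restricting the infimum to $x\ge x_*$ changes it by at most $sx_*^2$. For such $x$, the function $g_x$ has Lipschitz constant at most $2/x_*$. The smoothing in (15) thus changes the sum by at most $R\,E\min\{1,2|\zeta|/(\Omega x_*)\}\to0$. Consequently,
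$$\widehat M:=\inf_{x_*\le x\le1}\Big\{sx^2+\int_0^1\widehat F\,dg_x\Big\}=M_s(\widetilde H)+o_p(1).$$
By (13) and (19), $\widetilde\Psi\{\widetilde H,\max(\widehat M,0)\}$ is uniformly consistent for $B(s)$.

**Necessity.** Otherwise, $s\Delta^2$ is bounded below by a positive constant along a subsequence. Fix $L\ge2$ such that $R/(2L\Delta)^2\le s$ along it. Use the priors of Appendix B, with $d$ the positive multiple of $f$ and $u_0=(sp)^{-1/4}$. Since $u_0=o(\Delta)$ and $pu_0^2\to\infty$, condition (16) holds.

Under $\Pi_-$, every nonzero effect has modulus at least $2L\Delta$. With probability tending to one there are at most $s$ of them, so $M_s(\emptyset)=R/2+o_p(1)$. Under $\Pi_+$, (17) gives
$$M_s(\emptyset)\le R/2-d_0+su_0^2+o_p(1)=R/2-d_0+o_p(1).$$
By (19), the values of $B(s)$ under the two priors are separated by a positive constant with probability tending to one. Lemma B.2 then rules out a uniformly consistent estimator. ∎
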